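# PARTIAL REGULARITY IN THE OPTIMAL CONTROL OF UNBOUNDED TAME DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bolza problems in which the running cost is lower semicontinuous, the differential inclusion and the state constraint have closed graphs, and all three are tame (semialgebraic or globally subanalytic, for example). The velocity sets may be unbounded, and no Lipschitz condition, constraint qualification or normality is assumed. We prove that a local minimizer is real analytic on a dense open set of times if it is strict, or if the essential Lagrangian is strictly convex in the velocity. On that set it is obtained by projecting integral curves of finitely many tame vector fields which depend only on the data. If the Lagrangian is superlinear, convex or not, every local minimizer is locally Lipschitzian on a dense open set. These sets need not have full measure: we construct polynomial control-affine problems with quadratic cost on the unit interval in which every minimizer has a singular set of measure as close to one as we please.

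**Key words.** Optimal control, differential inclusion, partial regularity, abnormal extremal, semialgebraic set, o-minimal structure

**AMS subject classifications.** 49N60, 49K21, 34A60, 03C64

The subject of this paper is the regularity of solutions to the following problem, posed over arcs (absolutely continuous functions) $x\colon[a,b]\to\mathbb R^n$:

$$(P)\qquad\left[\begin{array}{l}\text{minimize }\ \ell(x(a),x(b))+\displaystyle\int_a^b L_0(t,x(t),\dot x(t))\,dt\\ \text{subject to }\ \dot x(t)\in F(t,x(t))\ \text{ a.e.},\\ \qquad (x(a),x(b))\in S,\qquad x(t)\in X(t)\ \ \forall t\in[a,b].\end{array}\right.$$

Its *essential Lagrangian* $L(t,x,v)$ equals $L_0(t,x,v)$ when $x\in X(t)$ and $v\in F(t,x)$, and equals $+\infty$ otherwise.

When the velocity sets are unbounded, the necessary conditions of Loewen and Rockafellar [13, Thm. 4.3] offer a choice of hypotheses. Either the solution is known to be Lipschitzian, or the Lipschitz modulus of the dynamics grows at most linearly with the speed. A state constraint requires a constraint qualification as well. Existence theory supplies none of this, and Ball and Mizel [1] showed that the usual necessary conditions can fail even for a polynomial Lagrangian. Where they do hold, an abnormal multiplier may reveal nothing about the solution. It is therefore natural to ask what is true of a solution when no such hypotheses are made.

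In the calculus of variations the answer is Tonelli's theorem. In the form due to Clarke and Vinter [5], it says that a minimizer for a locally Lipschitz Lagrangian, convex and superlinear in the velocity, is locally Lipschitzian on an open set of full measure. For control problems with $C^\infty$ data there is no comparable answer. Given any arc $w$, take a smooth $\psi\ge0$ which vanishes exactly on its graph. Then $(w,0)$ is the only trajectory of $\dot x=u$, $\dot y=\psi(t,x)$ with $y(a)=y(b)=0$.

We show that there is an answer whenever $L$ is lower semicontinuous and *tame*, in the sense of o-minimal geometry recalled in Section 1. Under this assumption, Theorem 4.3 gives three conclusions.

First, a local minimizer is real analytic on a dense open set if it is strict, or if $L$ is strictly convex in $v$. In particular this applies to the solution of any such problem which has only one. On that set the minimizer is generated by one of finitely many tame ordinary differential equations, determined by $L$ alone. These equations provide a necessary condition which remains informative in the abnormal case.

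Second, an arbitrary local minimizer is a limit of local minimizers which have this structure and the same endpoints and cost.

Third, if $L$ is superlinear, then every local minimizer is locally Lipschitzian on a dense open set, without any convexity. Example 5.1 shows that Tonelli's "full measure" cannot be recovered in any of these statements, even for polynomial data.

Most earlier regularity theorems for unbounded controls restrict the dynamics, the growth of the data, or the occurrence of abnormal extremals. See Clarke and Vinter [7] for linear systems, Sarychev and Torres [17] for control-affine systems, and [2], [3], [20] for later developments. Polynomial Lagrangians without dynamic constraints are treated in [6]. The work closest to ours is Sussmann's. In [18] he proved that a point reachable by an analytic system, affine in one bounded control, is reachable by a control which is analytic on a dense open set. In [19] he proved that arclength-parametrized minimizers of analytic sub-Riemannian metrics are analytic on a dense open set. (They need not be smooth everywhere [4].) The idea of combining stratification with repeated passage to the cotangent bundle is his. In those two settings the dynamics are smooth and the maximum principle is available from the outset. Here the multifunction may be discontinuous, the state constraint is an arbitrary closed tame set, and there may be no adjoint arc with which to begin.

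Two ideas carry the argument. The first is that the linear growth hypothesis of [13] holds automatically, off a nowhere dense set, for every tame multifunction with closed graph. This makes necessary conditions available on each stratum, and again after each lifting. After finitely many steps, any trajectory has a subarc which lifts to a trajectory with only trivial multipliers. The second idea is a splicing principle: a short piece of any suitably tangent analytic curve can be inserted into such a trajectory without moving its endpoints. The three conclusions follow by choosing that curve in different ways.

Section 1 states the hypotheses and the known results we use. Section 2 establishes the linear growth property, and Section 3 carries out the lifting. Section 4 proves the splicing principle and the main theorem, and then returns to the necessary conditions of [13]. Section 5 discusses special cases and gives the example.

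## 1. Hypotheses and Preliminary Results.

Intervals are always nondegenerate, and a *subarc* is the restriction of an arc to a compact subinterval. Convergence of arcs refers to the $W^{1,1}$ norm. An asterisk denotes the transpose.

**Tame Sets.** We fix an o-minimal structure on the real field which admits analytic cell decomposition, and call its sets *tame*. A function or multifunction is tame if its graph is. The reader may take "tame" to mean "semialgebraic" throughout. Other choices are the globally subanalytic sets and the larger structure $\mathbb R_{\mathrm{an},\exp}$; see [9], [10]. Any set defined from tame sets by a first-order formula is tame. We use the following standard facts.

- **(T1)** Given finitely many tame subsets of $\mathbb R^k$ and tame functions on them, there is a finite partition of $\mathbb R^k$ into *cells* such that each set is a union of cells and each function is analytic on every cell in its domain. A cell of dimension $e$ is a tame, connected, analytic submanifold. Some coordinate projection maps it by an analytic diffeomorphism onto an open cell in $\mathbb R^e$.
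- **(T2)** If $C\subseteq\mathbb R^e\times\mathbb R^m$ is a cell, its projection $W\subseteq\mathbb R^e$ is a cell. Moreover $C$ is the image of $W\times(0,1)^j$, where $j=\dim C-\dim W$, under a tame analytic embedding $(w,u)\mapsto(w,\varphi(w,u))$.
- **(T3)** A tame multifunction has a tame selection on its domain.
- **(T4)** A tame function of one variable is continuous and monotone on the intervals complementary to a finite set. In a tame family of such functions, the size of this set is bounded independently of the parameters.

In particular, a tame subset of $\mathbb R^k$ with empty interior has dimension less than $k$, is nowhere dense, and has measure zero.

**1.1. LEMMA.** *An arc whose values lie in a finite union of cells has a subarc lying in one of them.*

*Proof.* Cells are locally closed, so their preimages form a finite cover of the time interval by locally closed sets. One of these is dense in some subinterval. Being open in its closure, it contains a subinterval. □

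**Hypotheses.** Our standing assumption is

**(H)** The function $L\colon\mathbb R\times\mathbb R^n\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and tame.

This holds if $L_0$ is lower semicontinuous and tame, and $F$ and $X$ have closed tame graphs. Put
$$\Lambda(x)=\int_a^bL(t,x(t),\dot x(t))\,dt,$$
with the value $+\infty$ when the positive part of the integrand is not integrable. An arc $\bar x$ is a *local minimizer* if $\Lambda(\bar x)$ is finite and, for some $\delta>0$, one has $\Lambda(x)\ge\Lambda(\bar x)$ for all arcs $x$ with the same endpoints and $\|\dot x-\dot{\bar x}\|_1<\delta$. It is *strict* if $\delta$ can be chosen so that equality occurs only for $x=\bar x$. Every solution of $(P)$ with finite cost is a local minimizer, and a unique solution is a strict one. Nothing need be assumed about $\ell$ and $S$.

We call $L$ *strictly convex* if each function $L(t,x,\cdot)$ is convex, and strictly so on its effective domain. We call $L$ *superlinear* if $L(t,x,v)/|v|\to\infty$ as $|v|\to\infty$, uniformly for $(t,x)$ in compact sets. These properties are assumed only where mentioned.

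**Necessary Conditions.** For $c\in C$, write $\zeta\in\widehat N_C(c)$ if $\langle\zeta,c'-c\rangle\le o(|c'-c|)$ for $c'\in C$. The limiting normal cone $N_C(c)$ consists of the limits of such vectors at points of $C$ tending to $c$. We need the following extension of the Euler–Lagrange conditions of [13] to nonconvex velocity sets. See Ioffe [11] and Vinter [21, Thm. 7.4.1].

**1.2. THEOREM.** *Let $z$ be a $W^{1,1}$ local minimizer of $\theta(w(t_1))$ over the arcs $w$ satisfying*
$$\dot w(t)\in G(t,w(t))\ \text{ a.e. on }[t_0,t_1],\qquad w(t_0)=z(t_0),\qquad w(t_1)\in C.$$
*Here $\theta$ is $C^1$, $C$ is closed, and $G$ is $\mathcal L\times\mathcal B$ measurable with nonempty values, each $G(t,\cdot)$ having closed graph. Suppose that for some $\varepsilon>0$, $\beta\ge0$ and integrable $\alpha$, and almost every $t$,*
$$\operatorname{dist}(v,G(t,w'))\le(\alpha(t)+\beta|v|)\,|w-w'|\tag{1.1}$$
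*whenever $w,w'$ lie within $\varepsilon$ of $z(t)$ and $v\in G(t,w)$. Then there are $\lambda\ge0$ and an arc $p$, not both zero, such that*

*(a)* $\dot p(t)\in\operatorname{co}\{q:(q,p(t))\in N_{\operatorname{gph}G(t,\cdot)}(z(t),\dot z(t))\}$ *a.e.;*

*(b)* $\langle p(t),\dot z(t)\rangle\ge\langle p(t),v\rangle$ *for all* $v\in G(t,z(t))$, *a.e.;*

*(c)* $-p(t_1)\in\lambda\nabla\theta(z(t_1))+N_C(z(t_1))$.

Condition (1.1) is what [13] calls *integrably sub-Lipschitzian in the large*. The multifunction is merely *sub-Lipschitzian* at a point $(\bar t,\bar w)$ if, for each $\rho$, the estimate $\operatorname{dist}(v,G(t,w'))\le\alpha_\rho|w-w'|$ holds near that point for all $v\in G(t,w)$ with $|v|\le\rho$. The neighbourhood and the constant $\alpha_\rho$ may depend on $\rho$ in any way.

## 2. Linear Growth for Tame Multifunctions.

We first show that tameness produces condition (1.1) on a dense open set. Generic Lipschitz properties of tame multifunctions were studied by Daniilidis and Pang [8]. What matters here is the linear dependence on $|v|$. This is a form of Verdier's condition at infinity [14], and is closely related to the theorem on asymptotic critical values in [12]. We give a direct proof of the version we need.

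**2.1. LEMMA.** *Let $\Gamma\subseteq\mathbb R^d\times\mathbb R^m$ be tame. There are a dense open tame set $Z_0\subseteq\mathbb R^d$ and a continuous function $\beta$ on $Z_0$ such that*
$$|q|\le\beta(z)(1+|v|)\,|p|\qquad\text{whenever }z\in Z_0,\ (z,v)\in\Gamma,\ (q,p)\in N_\Gamma(z,v).\tag{2.1}$$

*Proof.* For $\rho\ge1$ define
$$\kappa(z,\rho)=\sup\{|q|:(z,v)\in\Gamma,\ |v|\le\rho,\ (q,p)\in\widehat N_\Gamma(z,v),\ |p|\le1\}\in[0,\infty],$$
with $\sup\emptyset=0$. This function is tame and nondecreasing in $\rho$. By (T4), the ratio $\kappa(z,\rho)/\rho$ has a limit in $[0,\infty]$ as $\rho\to\infty$.

Suppose the limit is infinite for all $z$ in some bounded open box $B$. Where $\kappa>0$, use (T3) to choose $v,q,p$ as tame functions of $(z,\rho)$, admissible in the supremum and satisfying $|q|\ge\frac12\min\{\kappa,\rho^2\}$. Put $v=0$ elsewhere.

Fix $\rho$. At almost every $z$ with $\kappa(z,\rho)>0$, the function $v(\cdot,\rho)$ is differentiable and its graph lies locally in $\Gamma$. At such a point $q+(D_zv)^*p=0$, and hence $|D_zv|\ge|q|$.

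On the other hand, $|v|\le\rho$. By (T4), on a line parallel to a coordinate axis each component of $v(\cdot,\rho)$ has a bounded number of monotone pieces, the bound being independent of the line and of $\rho$. Fubini's theorem gives $\int_B|D_zv|\,dz\le C\rho$. Therefore
$$\int_B\min\{\kappa(z,\rho)/\rho,\ \rho\}\,dz\le2C\qquad\forall\rho\ge1.$$
The integrand tends to infinity pointwise, which contradicts Fatou's lemma.

It follows that the tame function $\beta(z)=\sup_{\rho\ge1}\kappa(z,\rho)/\rho$ is finite off a set with empty interior. By (T1) it is finite and continuous on a dense open tame set $Z_0$. Taking $\rho=1+|v|$ and using homogeneity, we obtain (2.1) for $\widehat N_\Gamma$. Passing to limits gives it for $N_\Gamma$. □

**2.2. PROPOSITION.** *Let $G\colon\mathbb R^d\rightrightarrows\mathbb R^m$ have closed graph. Suppose the normals to its graph satisfy (2.1), with a constant $\beta>0$, over an open ball $B$ of diameter at most $1/(3\beta)$. Then*
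$$\operatorname{dist}(v,G(z'))\le3\beta(1+|v|)\,|z-z'|\qquad\forall z,z'\in B,\ v\in G(z).$$
*In particular, a tame multifunction with closed graph satisfies an estimate of this kind near every point of a dense open set.*

*Proof.* Put $z_s=z+s(z'-z)$. Since the graph is closed, there is a largest $s\in[0,1]$ such that
$$\operatorname{dist}(v,G(z_s))\le3\beta s(1+|v|)|z-z'|.$$
A nearest point $v_s\in G(z_s)$ satisfies $1+|v_s|\le2(1+|v|)$. Mordukhovich's criterion [16, Thm. 9.40] identifies the Aubin modulus of $G$ at $(z_s,v_s)$ with the supremum of $|q|$ over the limiting normals $(q,p)$ having $|p|\le1$. This modulus is therefore at most $2\beta(1+|v|)$. If $s$ were less than $1$, the displayed inequality would persist for slightly larger values. Hence $s=1$. The last assertion follows from Lemma 2.1. □

## 3. Lifting to Regular Trajectories.

In this section $E\colon\mathbb R^N\rightrightarrows\mathbb R^N$ is a multifunction with closed tame graph, possibly with empty values. The first coordinate serves as time: we assume that every $v\in E(y)$ has first component $1$. An *$E$-trajectory* is an arc $y$, on any compact interval, whose first component is $t$ and which satisfies $\dot y\in E(y)$ a.e.

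**3.1. DEFINITION.** A *system over $E$* is a quadruple $\mathcal S=(Z,U,f,\pi)$. Here $Z\subseteq\mathbb R^d$ is a nonempty open tame set, and $U$ is a nonempty finite disjoint union of cubes $U_i=(0,1)^{m_i}$, where $m_i=0$ gives a point. The maps $f\colon Z\times U\to\mathbb R^d$ and $\pi\colon Z\to\mathbb R^N$ are tame and analytic. We require that

(i) $D\pi(z)f(z,u)\in E(\pi(z))$ for all $(z,u)$;

(ii) the map $(z,u)\mapsto(z,D\pi(z)f(z,u))$ be one-to-one on $Z\times U$ and embed each $Z\times U_i$.

Write $\theta$ for the first component of $\pi$, so that $D\theta\,f\equiv1$. A *trajectory* of $\mathcal S$ is an arc $z$ in $Z$ with $\theta(z(t))=t$ and $\dot z(t)=f(z(t),u(t))$ a.e. By (ii) the control $u(t)$ is a tame function of $(z(t),\dot z(t))$, and so it is measurable. By (i), $\pi\circ z$ is an $E$-trajectory.

We call $d$ the *dimension* of $\mathcal S$. Its *type* is $(n_N,\dots,n_1,n_0)$, where $n_j$ is the number of cubes of dimension $j$; note that $m_i\le N$ by (ii). Types are well ordered lexicographically. Replacing a cube by finitely many cubes of lower dimension, or by none, lowers the type.

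A family of systems *covers* a set of $E$-trajectories if each of them has a subarc of the form $\pi\circ z$, with $z$ a trajectory of some member of the family.

**3.2. LEMMA.** *(a) Some finite family of systems covers all $E$-trajectories.*

*(b) Let $\mathcal S$ be a system, let $Y\subseteq Z$ and $H\colon Y\to\mathbb R$ be tame, and let $h\colon Z\times U\to\mathbb R$ be tame and analytic. Consider the trajectories of $\mathcal S$ for which*
$$z(t)\in Y\ \ \forall t,\qquad h(z(t),u(t))=H(z(t))\ \text{ a.e.}\tag{3.1}$$
*Their projections $\pi\circ z$ are covered by finitely many systems, each of dimension at most $\dim Y$ and of type at most that of $\mathcal S$. All the types can be taken strictly lower, unless $Y$ contains a cell $W$ such that*
$$f(z,u)\in T_zW\quad\text{and}\quad h(z,u)=H(z)\qquad\forall(z,u)\in W\times U.\tag{3.2}$$

*Proof.* (b) We use induction on $\dim Y$. A finite set contains no trajectory, since $\theta(z(t))=t$. By (T1) and Lemma 1.1 we may assume that $Y$ is a single cell $W$, of dimension $e\ge1$, on which $H$ is analytic. Let $\Pi$ be a coordinate projection mapping $W$ diffeomorphically onto an open cell $V\subseteq\mathbb R^e$, and let $\psi\colon V\to W$ be its inverse. Define
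$$\Sigma_i=\{(w,u)\in V\times U_i:\ f(\psi(w),u)\in T_{\psi(w)}W,\ \ h(\psi(w),u)=H(\psi(w))\}.$$
The tangency condition reads $f=D\psi\,\Pi f$. Thus $\Sigma_i$ is the zero set of a tame analytic map on the connected open set $V\times U_i$. Either $\Sigma_i=V\times U_i$, or $\dim\Sigma_i<e+m_i$. In the second case call $\Sigma_i$ *proper*.

Partition each proper $\Sigma_i$ into cells. Then partition $V$ into cells compatibly with the projections of all of these. Let $V'$ be an open cell of the latter partition. By (T2), the part of a proper $\Sigma_i$ lying over $V'$ is a finite disjoint union of images of embeddings
$$V'\times(0,1)^j\ni(w,u')\mapsto(w,\varphi(w,u')),\qquad j<m_i.$$
Replace $U_i$ by these cubes. If $\Sigma_i$ is not proper, keep $U_i$ and put $\varphi(w,u')=u'$. If no cube remains, discard $V'$. Otherwise set
$$f'(w,u')=\Pi f(\psi(w),\varphi(w,u')),\qquad\pi'=\pi\circ\psi.$$
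Since $D\pi'f'=D\pi\,f$ at corresponding points, this defines a system on $V'$. Its type is at most that of $\mathcal S$, and is strictly lower unless (3.2) holds.

A trajectory satisfying (3.1) and lying in $\psi(V')$ is tangent to $W$ almost everywhere. Hence $(\Pi z(t),u(t))\in\bigcup_i\Sigma_i$ a.e., and $\Pi z$ is a trajectory of the new system. The remaining cells of $V$ have dimension less than $e$, and the induction hypothesis applies to their images under $\psi$. Lemma 1.1 completes the proof.

(a) Repeat the construction with $Y=\mathbb R^N$, $\pi$ the identity, and $f(y,v)=v$. On each cell $W$, use the single set $\{(w,v):v\in E(\psi(w))\cap T_{\psi(w)}W\}$, and partition it into cells whatever its dimension. □

**The Regular Set.** Fix a system $\mathcal S$ and write $f^u=f(\cdot,u)$. By 3.1(ii), the sets
$$M_i=\{(z,f(z,u)):z\in Z,\ u\in U_i\}$$
are disjoint analytic submanifolds. Let $G$ be the multifunction whose graph is the closure of their union. Let $\Delta_k(z)$ be the span at $z$ of all brackets
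$$[f^{u_1},[f^{u_2},\dots,f^{u_j}]\dots],\qquad1\le j\le k,$$
and put $\Delta=\Delta_d$. Each $\Delta_k$ is a tame multifunction. By Lemma 2.1 and (T1), we can fix a dense open tame set $Z_0\subseteq Z$ on which the following hold.

- **(R1)** Estimate (2.1) is valid, with continuous $\beta$, for $\operatorname{gph}G$ and for every $M_i$.
- **(R2)** The dimension of $\Delta_k(z)$ is locally constant for $k\le d+1$.
- **(R3)** If $\tilde\pi$ denotes $\pi$ with its last component omitted, the rank of $D\tilde\pi(z)$ on $\Delta(z)$ is locally constant.

Near any point of $Z_0$ we have $\Delta_k=\Delta_{k+1}$ for some $k\le d$. The sections of this bundle are stable under bracketing with each $f^u$, so it contains the whole Lie algebra generated by these fields. Thus $\Delta$ is an involutive analytic distribution on $Z_0$.

Brackets of length at least two are annihilated by $D\theta$. Consequently
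$$\Delta^0(z):=\Delta(z)\cap\ker D\theta(z)$$
is spanned by these brackets together with the differences $f^u-f^{u'}$. Finally, since $\operatorname{gph}E$ is closed,
$$G(z)\subseteq\Delta(z)\quad\text{and}\quad D\pi(z)G(z)\subseteq E(\pi(z))\qquad\forall z\in Z_0.\tag{3.3}$$

**3.3. DEFINITION.** Put $H(z,p)=\sup_{u\in U}\langle p,f(z,u)\rangle$. A *multiplier* along a trajectory $z$ is an arc $p$ such that
$$\dot p=-D_zf(z,u)^*p,\qquad\langle p,\dot z\rangle=H(z,p)\qquad\text{a.e.}$$
The trajectory is *regular* if it lies in $Z_0$ and every multiplier along any of its subarcs satisfies $p(t)\perp\Delta^0(z(t))$ for all $t$.

Subarcs of regular trajectories are regular.

**3.4. THEOREM.** *There is a finite family $\mathcal R$ of systems, depending only on $E$, such that every $E$-trajectory has a subarc $\pi\circ z$ in which $z$ is a regular trajectory of a member of $\mathcal R$.*

*Proof.* By Lemma 3.2(a), it suffices to find such a family for the projected trajectories of a single system $\mathcal S$. We use induction on the pair (type, dimension), ordered lexicographically. Put $\mathcal S$ itself into the family. A trajectory with no regular subarc either lies in $Z\setminus Z_0$, or has a subarc in $Z_0$ which is not regular.

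For trajectories in $Z\setminus Z_0$, apply Lemma 3.2(b) with $Y=Z\setminus Z_0$ and both functions in (3.1) equal to zero. It gives finitely many systems of no greater type and of lower dimension. The induction hypothesis applies to these.

Now let $z$ lie in $Z_0$ and fail to be regular. Some subarc has a multiplier $p$ with $p(t)\not\perp\Delta^0(z(t))$ at one instant, and hence throughout a subinterval. The pair $(z,p)$ is a trajectory of the system
$$\widehat Z=Z\times\mathbb R^d,\qquad\widehat f(z,p,u)=\big(f(z,u),-D_zf(z,u)^*p\big),\qquad\widehat\pi(z,p)=\pi(z),$$
which has the same type as $\mathcal S$. The function $H$ is tame, and is finite almost everywhere along $(z,p)$. By (T1) and Lemma 1.1, a further subarc lies in the tame set
$$Y=\{(z,p):z\in Z_0,\ p\not\perp\Delta^0(z),\ H(z,p)<\infty\}.$$
This subarc satisfies (3.1) with $h(z,p,u)=\langle p,f(z,u)\rangle$.

We claim that no cell $W\subseteq Y$ satisfies (3.2) for the lifted system. Suppose one does. Consider the vector space of analytic vector fields $g$ on $Z$ such that $\langle p,g(z)\rangle=0$ on $W$. It contains every $f^u-f^{u'}$, because $h=H$ on $W\times U$. The derivative of $\langle p,g(z)\rangle$ along $\widehat f(\cdot,\cdot,u)$ is $\langle p,[f^u,g](z)\rangle$, and this lifted field is tangent to $W$. The space is therefore stable under $g\mapsto[f^u,g]$. It contains $[f^u,f^{u'}]=[f^u,f^{u'}-f^u]$, and so all longer brackets. Hence $p\perp\Delta^0(z)$ on $W$, contrary to $W\subseteq Y$.

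Lemma 3.2(b) now covers these arcs by finitely many systems of strictly lower type. The induction hypothesis applies to them, whatever their dimensions. □

## 4. General Regularity Theorems.

We now show that a regular trajectory can be modified rather freely without changing its endpoints. The control may approach the boundary of its cube, and the speed may be unbounded, on every subinterval. We therefore use the smooth dynamics $f$ at most times and the closed multifunction $G$ at the others. Estimate (2.1) controls the adjoint arc uniformly as the exceptional set of times shrinks.

**4.1. PROPOSITION (SPLICING).** *Let $z$ be a regular trajectory on $[t_0,t_1]$. Let $\gamma$ be an analytic curve, defined near $t_1$, with*
$$\gamma(t_1)=z(t_1),\qquad\dot\gamma(s)\in\Delta(\gamma(s)),\qquad\theta(\gamma(s))=s.$$
*Then there are times $s_k<t_1$ tending to $t_1$, and arcs $z_k\to z$ with the same endpoints as $z$, such that $\pi\circ z_k$ is an $E$-trajectory on $[t_0,s_k]$ and $z_k=\gamma$ on $[s_k,t_1]$.*

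*Proof.* Choose an open ball $B$ about $z(t_1)$, with closure in $Z_0$, so small that (R1) holds on $B$ with a constant $\beta>0$ and Proposition 2.2 applies to $G$. By the Frobenius theorem we may also assume that there is a submersion $\chi$ on $B$ with $\ker D\chi=\Delta$. Since we may leave an initial part of $z$ unchanged, we increase $t_0$ and assume that $z$ lies in $B$.

*Step 1: an auxiliary problem.* Put $A=\Delta(z(t_1))^\perp$ and, for small $\delta>0$,
$$C=\{\gamma(s)+\nu:\ |s-t_1|\le\delta,\ \nu\in A,\ |\nu|\le\delta\}.$$
Near $z(t_1)$ this set is a manifold, whose tangent space at that point is $\mathbb R\dot\gamma(t_1)+A$. The map $\chi$ is constant along $\gamma$, and $D\chi(z(t_1))$ is injective on $A$. So for small $\delta$, the only points of $C$ at which $\chi=\chi(z(t_1))$ are those of $\gamma$. Consider the following problem for arcs in $B$:
$$\text{minimize }\theta(w(t_1))\quad\text{subject to}\quad\dot w\in G(w)\cup\{0\},\quad w(t_0)=z(t_0),\quad w(t_1)\in C.\tag{4.1}$$
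The arc $z$ is admissible, with cost $t_1$. Steps 2 and 3 show that it is not a $W^{1,1}$ local minimizer. Suppose that it is.

*Step 2: a multiplier.* Take increasing nonempty compact sets $K_j\subseteq U$ whose interiors cover $U$. Let $T_j=\{t:u(t)\in\operatorname{int}K_j\}$, and define for $w\in B$
$$G_j(t,w)=\begin{cases}f(w,K_j)\cup\{0\},&t\in T_j,\\ G(w),&t\notin T_j.\end{cases}$$
The arc $z$ remains admissible, and locally optimal, when the dynamics in (4.1) are replaced by $G_j$. Condition (1.1) holds on $T_j$ by compactness of $K_j$, and off $T_j$ by Proposition 2.2. Theorem 1.2 supplies a pair $(\lambda_j,p_j)$.

For almost every $t\in T_j$, the graph of $G_j(t,\cdot)$ coincides near $(z(t),\dot z(t))$ with one of the manifolds $M_i$. This follows from 3.1(ii), the compactness of $K_j$, and the fact that $\dot z(t)\ne0$. Conclusion 1.2(a) then says that $(\dot p_j,p_j)$ is normal to $M_i$. In particular,
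$$\dot p_j=-D_zf(z,u)^*p_j\qquad\text{a.e. on }T_j.\tag{4.2}$$
Apply (R1) to $M_i$ on $T_j$, and to $\operatorname{gph}G$ off $T_j$. We obtain a bound independent of $j$:
$$|\dot p_j(t)|\le\beta(1+|\dot z(t)|)\,|p_j(t)|\qquad\text{a.e. on }[t_0,t_1].\tag{4.3}$$

By Gronwall's lemma we may normalize so that $\lambda_j+|p_j(t_1)|=1$, and the $p_j$ are then uniformly bounded and equicontinuous. Along a subsequence, $\lambda_j\to\lambda$ and $p_j\to p$ uniformly, with
$$\lambda+|p(t_1)|=1.\tag{4.4}$$
Almost every $t$ belongs to $T_j$ for all large $j$. By (4.2), (4.3) and dominated convergence, $p$ is an arc with $\dot p=-D_zf(z,u)^*p$. Passing to the limit in 1.2(b) and 1.2(c) gives
$$\langle p,\dot z\rangle=H(z,p)\ge0\ \text{ a.e.},\qquad p(t_1)+\lambda\nabla\theta(z(t_1))\perp\mathbb R\dot\gamma(t_1)+A.\tag{4.5}$$

*Step 3: the contradiction.* Thus $p$ is a multiplier, and regularity gives $p(t)\perp\Delta^0(z(t))$ for all $t$. Fix $u_0\in U$. Then $\langle p,f(z,u_0)\rangle=\langle p,\dot z\rangle\ge0$ a.e., and by continuity the left side is nonnegative at $t_1$. Since $\dot\gamma(t_1)-f(z(t_1),u_0)\in\Delta^0(z(t_1))$, it follows that
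$$\langle p(t_1),\dot\gamma(t_1)\rangle\ge0.$$
By (4.5) this number equals $-\lambda$. Hence $\lambda=0$, and $p(t_1)$ is orthogonal to $\Delta^0(z(t_1))+\mathbb R\dot\gamma(t_1)+A=\mathbb R^d$. This contradicts (4.4).

*Step 4: removing the pauses.* We have shown that there are arcs $w_k\to z$, admissible in (4.1), with $s_k:=\theta(w_k(t_1))<t_1$. By (3.3), $\chi$ is constant along $w_k$ and along $z$. Therefore $w_k(t_1)=\gamma(s_k)$.

The function $\sigma_k=\theta\circ w_k$ has derivative $0$ or $1$ almost everywhere, and $\dot w_k=0$ where $\dot\sigma_k=0$. It carries Lebesgue measure on $\{\dot\sigma_k=1\}$ to Lebesgue measure on $[t_0,s_k]$. Thus $w_k=z_k\circ\sigma_k$ for an arc $z_k$ on $[t_0,s_k]$, and $\dot z_k(\sigma_k(t))=\dot w_k(t)$ a.e. on $\{\dot\sigma_k=1\}$. In particular $\dot z_k\in G(z_k)$ a.e., so $\pi\circ z_k$ is an $E$-trajectory by (3.3). Extend $z_k$ by $\gamma$ on $[s_k,t_1]$.

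It remains to check convergence. For any continuous function $\phi$,
$$\int_{t_0}^{s_k}|\dot z_k-\phi|\,ds\le\int_{t_0}^{t_1}|\dot w_k(t)-\phi(\sigma_k(t))|\,dt\longrightarrow\|\dot z-\phi\|_1,$$
because $\sigma_k(t)\to t$ uniformly. The interval $[s_k,t_1]$ contributes nothing in the limit. Hence $\limsup\|\dot z_k-\dot z\|_1\le2\|\dot z-\phi\|_1$, and the right side can be made arbitrarily small. □

**Elementary Arcs.** In each member of the finite family $\mathcal R$ of Theorem 3.4, fix one control value $u_0$. This selects finitely many tame analytic vector fields $f^{u_0}$. An $E$-trajectory is *elementary* on an interval if it equals $\pi\circ\gamma$ there, for an integral curve $\gamma$ of one of these fields. It is *elementary on an open set* if it is elementary near each point of that set. It is then real analytic on that set.

**4.2. THEOREM.** *Let $E$ be as in Section 3. Every $E$-trajectory is a $W^{1,1}$ limit of $E$-trajectories which have the same endpoints and are elementary on dense open sets.*

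*Proof.* Apply Theorem 3.4 to a subarc, and then Proposition 4.1 with an integral curve of $f^{u_0}$. This shows that any $E$-trajectory can be changed, inside a prescribed open interval and by an arbitrarily small amount, so as to become elementary on an open subinterval.

Let $y_0$ and $\delta>0$ be given, and let $I_1,I_2,\dots$ enumerate the open subintervals with rational endpoints. We construct trajectories $y_k$, marking some open intervals as we go. If $I_k$ meets an interval already marked, put $y_k=y_{k-1}$. Otherwise change $y_{k-1}$ inside $I_k$, by less than $2^{-k}\delta$, and mark an open subinterval of $I_k$ on which the result $y_k$ is elementary.

The $y_k$ converge to an arc $y$ within $\delta$ of $y_0$, with the same endpoints. It is an $E$-trajectory because $\operatorname{gph}E$ is closed. No change is ever made on an interval once it is marked, and the marked intervals have dense union. □

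**The Main Result.** We return to $L$. For states $(t,x,r)\in\mathbb R\times\mathbb R^n\times\mathbb R$ put
$$E(t,x,r)=\{(1,v,\rho):\rho\ge L(t,x,v)\}.$$
Under (H), this multifunction has closed tame graph. In each system of $\mathcal R$ write $\pi=(\theta,\pi_x,\pi_r)$. We call an arc $x$ in $\mathbb R^n$ *elementary* on an open set if near each point of that set
$$x(t)=\pi_x(\gamma(t)),\qquad\dot\gamma(t)=f^{u_0}(\gamma(t)),\tag{4.6}$$
for one of these systems. The finitely many equations (4.6) depend only on $L$, and not on the time interval or the endpoints.

**4.3. THEOREM (PARTIAL REGULARITY).** *Assume (H), and let $\bar x$ be a local minimizer on $[a,b]$.*

*(a) If $\bar x$ is strict, or if $L$ is strictly convex, then $\bar x$ is elementary, and hence real analytic, on a dense open subset of $[a,b]$.*

*(b) In every case, $\bar x$ is a $W^{1,1}$ limit of local minimizers which have the same endpoints and cost and are elementary on dense open sets.*

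*(c) In every case, the function*
$$\frac{|L(t,\bar x(t),\dot{\bar x}(t))|}{1+|\dot{\bar x}(t)|}$$
*is locally essentially bounded on a dense open set. If $L$ is superlinear, $\bar x$ is locally Lipschitzian on that set.*

*Proof.* Let $\bar r(t)=\int_a^tL(s,\bar x,\dot{\bar x})\,ds$. Then $\bar y=(t,\bar x,\bar r)$ is an $E$-trajectory. Any $E$-trajectory $(t,x,r)$ with the same endpoints satisfies
$$\Lambda(x)\le r(b)-r(a)=\Lambda(\bar x).\tag{4.7}$$
If it is close enough to $\bar y$, equality holds and $x$ is itself a local minimizer. So (b) follows from Theorem 4.2.

For (a) and (c), it suffices to obtain the conclusion on some subinterval of an arbitrary interval $I\subseteq[a,b]$. By Theorem 3.4, there is $[t_0,t_1]\subseteq I$ on which $\bar y=\pi\circ z$, with $z$ a regular trajectory of a member of $\mathcal R$. We first observe the following.

$(*)$ *For no $\tau\in(t_0,t_1]$ is there an analytic section $g$ of $\Delta$ satisfying, throughout a neighbourhood of $z(\tau)$,*
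$$D\theta\,g=1,\qquad D\pi_r\,g>L(\theta,\pi_x,D\pi_x\,g).$$

Indeed, suppose there were. Apply Proposition 4.1 on $[t_0,\tau]$ with the integral curve of $g$ through $z(\tau)$. Project the resulting arcs by $\pi$, and extend them by $\bar y$ outside $[t_0,\tau]$. We obtain arcs $(t,x_k,r_k)\to\bar y$ with the endpoints of $\bar y$. They satisfy $\dot r_k\ge L(t,x_k,\dot x_k)$ a.e., with strict inequality on $(s_k,\tau)$. Thus $\Lambda(x_k)<\Lambda(\bar x)$, which contradicts local minimality.

(a) Suppose $\bar x$ is strict. Make the same construction with the integral curve $\gamma$ of $f^{u_0}$ through $z(t_1)$. The arcs obtained are $E$-trajectories, so (4.7) forces $x_k=\bar x$ for large $k$. Hence $\bar x=\pi_x\circ\gamma$ on $[s_k,t_1]$.

Suppose instead that $L$ is strictly convex, and that $U$ contains a point $u_1\ne u_0$. By Definition 3.1, at each point of $Z$ the vectors $D\pi f^{u_0}$ and $D\pi f^{u_1}$ determine distinct points $(v_0,\rho_0)$ and $(v_1,\rho_1)$ of the epigraph of $L(\theta,\pi_x,\cdot)$. Their midpoint lies strictly above the graph. This follows from strict convexity if $v_0\ne v_1$, and from $\rho_0\ne\rho_1$ otherwise. So $g=\frac12(f^{u_0}+f^{u_1})$ violates $(*)$. We conclude that $U=\{u_0\}$, and $z$ is an integral curve of $f^{u_0}$.

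(c) By (R3), the spaces $K=\Delta\cap\ker D\theta\cap\ker D\pi_x$ form an analytic subbundle near each point of $Z_0$. We claim that $D\pi_r$ vanishes on $K(z(\tau))$ for every $\tau\in(t_0,t_1]$. Otherwise $K$ has a local section $g_1$ with $D\pi_r\,g_1>0$, and $g=f^{u_0}+g_1$ violates $(*)$.

Let $\zeta(t)$ be the component of $\dot z(t)$ in $\Delta\cap K^\perp$. The map $(D\theta,D\pi_x)$ is injective on this bundle and sends $\zeta(t)$ to $(1,\dot{\bar x}(t))$. By compactness, $|\zeta(t)|\le C(1+|\dot{\bar x}(t)|)$ a.e. on $[t_0,t_1]$. Therefore
$$|L(t,\bar x,\dot{\bar x})|=|D\pi_r\,\dot z|=|D\pi_r\,\zeta|\le C'(1+|\dot{\bar x}|)\qquad\text{a.e. on }[t_0,t_1].$$
When $L$ is superlinear, this inequality bounds $|\dot{\bar x}|$. □

For semialgebraic data the auxiliary variables in (4.6) can be eliminated.

**4.4. COROLLARY.** *Let $L$ be lower semicontinuous and semialgebraic. There are an integer $d$ and a nonzero polynomial $Q$, depending only on $L$, such that every component $x_i$ of every minimizer covered by Theorem 4.3(a) satisfies*
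$$Q\big(x_i,\dot x_i,\dots,x_i^{(d)}\big)=0$$
*on a dense open set.*

*Proof.* Work in the semialgebraic structure, and let $d$ be the largest dimension occurring in $\mathcal R$. Along (4.6), the vector $(x_i,\dots,x_i^{(d)})$ is a semialgebraic function of $\gamma(t)$. The images of these finitely many functions have dimension at most $d$ in $\mathbb R^{d+1}$. Their union therefore lies in an algebraic hypersurface. □

Theorem 4.3 also bears on the case left out of [13, Thm. 4.3], in which the dynamics are merely sub-Lipschitzian and the solution is merely absolutely continuous.

**4.5. COROLLARY.** *Assume (H), with $L$ convex in $v$. Let $\bar x$ have finite cost and minimize $\Lambda$ among uniformly nearby arcs with the same endpoints. Suppose that $(t,x)\mapsto\operatorname{epi}L(t,x,\cdot)$ has nonempty values near $\operatorname{gph}\bar x$ and is sub-Lipschitzian at each point of $\operatorname{gph}\bar x$. Suppose also that $\bar x$ is strict, or that $L$ is strictly convex, or that $L$ is superlinear.*

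*Then there is a dense open set $O\subseteq[a,b]$ with the following property. On each compact interval in $O$ there are $\lambda\in\{0,1\}$ and an arc $p$, not both zero, such that almost everywhere*
$$\dot p\in\operatorname{co}\big\{q:(q,p,-\lambda)\in N_{\operatorname{epi}L(t,\cdot,\cdot)}\big(\bar x,\dot{\bar x},L(t,\bar x,\dot{\bar x})\big)\big\},$$
*and $\dot{\bar x}$ maximizes $\langle p,v\rangle-\lambda L(t,\bar x,v)$ over the effective domain of $L(t,\bar x,\cdot)$.*

*Proof.* By Theorem 4.3(a) and (c), the arc $(\bar x,\bar r)$ is locally Lipschitzian on a dense open set $O$. On a compact interval in $O$, it locally minimizes the final value of $r$ subject to $(\dot x,\dot r)\in\operatorname{epi}L(t,x,\cdot)$, with the other endpoint values fixed. For a Lipschitzian solution of a convex-valued, sub-Lipschitzian inclusion without state constraints, [13, Thm. 4.3(i)] gives conclusions (a)–(c) of Theorem 1.2 with $\lambda\in\{0,1\}$. The adjoint component belonging to $r$ is constant and equal to $-\lambda$, and the assertions follow. □

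## 5. Epilogue.

We close by describing some problems to which Theorem 4.3 applies, and by showing in what sense it cannot be improved.

**Analytic Data.** Local minimality is unaffected if $(t,x)$ is restricted to a compact box containing the graph of $\bar x$ in its interior. Analytic functions on a neighbourhood of such a box become globally subanalytic when restricted to it. Hence each of the following is analytic on a dense open set:

1. the optimal trajectory, when unique, of a Mayer problem for an analytic system $\dot x=f(t,x,u)$ with a compact subanalytic control set and a closed subanalytic state constraint;
2. any minimizer for a control-affine system with analytic coefficients and a closed subanalytic state constraint, when the running cost is a polynomial in $u$ with analytic coefficients and has uniformly positive definite Hessian in $u$;
3. any constant-speed shortest path in a closed subanalytic subset of $\mathbb R^n$.

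The second class contains Sussmann's sub-Riemannian theorem [19]. For analytic systems with bounded controls and no state constraint, results in the manner of Theorem 4.2 also go back to Sussmann [18]. Tameness in $v$ is a condition at infinity as well as a local one, and we assert nothing about Lagrangians which are merely analytic in $v$.

**The Hypotheses.** The introduction showed that tameness cannot be replaced by $C^\infty$ smoothness. Some form of strictness is needed in Theorem 4.3(a), since every arc with $|\dot x|\le1$ is a minimizer for $L=\max\{|v|-1,0\}^2$. Superlinearity cannot simply be dropped from the Lipschitz assertion in (c), as $L=0$ shows. The polynomial examples of [1] show that the conclusion of Corollary 4.5 can fail on the full interval $[a,b]$.

**The Size of the Singular Set.** Call $t$ *singular* for an arc if the arc is Lipschitzian on no neighbourhood of $t$. For superlinear tame problems, the singular set of a minimizer is closed and nowhere dense. One might hope that for polynomial data it has measure zero, at least for some minimizer. This is false. The construction below detects integers through zeros of the sine, a device familiar from undecidability proofs [15].

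**5.1. EXAMPLE.** *For each $\varepsilon\in(0,\frac12)$ there is a fixed-endpoint problem on $[0,1]$ with the following properties. The dynamics are polynomial and affine in an unrestricted control $u$. There is no state constraint, and the running cost is $|u|^2$ plus a linear function of the state. Minimizers exist, and the singular set of every minimizer has measure greater than $1-2\varepsilon$.*

*Proof.* Consider the following equations for
$$\xi=(k,q,\nu,\sigma,\eta,\omega,c_1,s_1,h_1,c_2,s_2,h_2)\in\mathbb R^{12},$$
in which $j=1,2$, $n_1=k$ and $n_2=q$:
$$\begin{gathered}q=1+\nu^2,\qquad q^3t=kq^2+\varepsilon\sigma,\qquad\eta^3\sigma(1-\sigma)=1,\qquad\omega=q^6\eta^2,\\ c_j^2+s_j^2=1,\qquad\eta^2s_j^2+h_j^2=16q^2;\end{gathered}\tag{5.1}$$
$$\dot k=\dot q=0,\qquad\varepsilon\dot c_j=-\pi n_jq^3s_j,\qquad\varepsilon\dot s_j=\pi n_jq^3c_j.\tag{5.2}$$
Here $\pi$ is the usual constant. An *excursion* is a locally absolutely continuous solution on an open subinterval of $(0,1)$ such that $|\xi|\to\infty$ at both ends.

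*The intervals which carry excursions.* Along an excursion, $k$ and $q\ge1$ are constant and $\dot\sigma=q^3/\varepsilon$. All components other than $\eta$ and $\omega$ are bounded. So $|\eta|\to\infty$ at both ends, and $\sigma$ runs from $0$ to $1$. We have $s_j=\sin(\phi_j+\pi n_j\sigma)$ for some constants $\phi_j$. The last equation in (5.1) forces $s_j\to0$ at both ends, so $k$ and $q$ are integers. The interval is therefore one of
$$I_{k,q}=\Big(\frac kq,\ \frac kq+\frac{\varepsilon}{q^3}\Big),\qquad k,q\in\mathbb Z,\quad0\le k<q.$$
These intervals have total length $\varepsilon\sum q^{-2}<2\varepsilon$, and every open subinterval of $(0,1)$ contains one of them.

Conversely, each $I_{k,q}$ carries an excursion. Take $\nu=\sqrt{q-1}$, $s_j=\sin\pi n_j\sigma$ and $c_j=\cos\pi n_j\sigma$. Since $\eta^3\ge4$ and
$$|s_j|\le2\pi q\,\sigma(1-\sigma)=2\pi q\eta^{-3},$$
we have $\eta|s_j|<3q$. Thus (5.1) has a smooth solution $h_j\ge\sqrt7\,q$. Call this the *standard excursion*. Using $|d\eta/d\sigma|\le\eta^4/3$, we find that it satisfies, with an absolute constant $C$,
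$$\omega\le|\xi|\le C\omega,\qquad|d\xi/d\sigma|\le C\omega\eta^3.\tag{5.3}$$

*The control problem.* The map
$$\xi\mapsto x=(x_0,x')=\frac{(1,\xi)}{1+|\xi|^2}\in\mathbb R^{13}$$
is a diffeomorphism onto the sphere $\{|x|^2=x_0\}$ with the origin removed. It satisfies $|\dot x|=|\dot\xi|/(1+|\xi|^2)$. Write $u=(u_0,u')$ for $\dot x$. In (5.1) and (5.2), substitute
$$\xi=x'/x_0,\qquad\dot\xi=(x_0u'-u_0x')/x_0^2,$$
and multiply by a high power of $x_0$. The equations become $R(t,x)=0$ and $A(x)u+B(x)=0$, where $R$, $A$ and $B$ are polynomial and vanish when $x_0=0$. Let $x_\omega$ be the coordinate of $x$ corresponding to $\omega$. For a constant $M$ to be chosen, consider the problem
$$\left[\begin{array}{l}\text{minimize }\ \displaystyle\int_0^1\big(|u|^2-Mx_\omega\big)\,dt\\ \text{subject to }\ \dot x=u,\qquad\dot y=A(x)u+B(x),\\ \qquad\dot r=(|x|^2-x_0)^2+|R(t,x)|^2+|y|^2,\\ \qquad(x,y,r)=0\ \text{ at }t=0\text{ and }t=1.\end{array}\right.$$
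The endpoint conditions force $r\equiv0$ and $y\equiv0$. So an arc $x$ vanishing at $0$ and $1$ is admissible exactly when it is the image of an excursion on each component of $\{t:x(t)\ne0\}$.

The zero arc is admissible, and all admissible $x$ lie on a compact sphere. A minimizing sequence therefore has controls bounded in $L^2$. Along a subsequence the controls converge weakly and the states uniformly. The dynamics are affine in $u$, so the limit is admissible. By weak lower semicontinuity it is a minimizer.

*The singular set.* On the standard excursion over $I_{k,q}$, (5.3) gives
$$|u|\le C\varepsilon^{-1}q^{-3}\eta,\qquad x_\omega\ge c\,q^{-6}\eta^{-2},$$
with an absolute constant $c>0$. Since $\int_0^1\eta^2\,d\sigma<\infty$, we can fix $M$, independently of $k$ and $q$, so that every standard excursion has negative cost.

Let $\bar x$ be a minimizer and put $T=\{t:\bar x(t)=0\}$. The complement of $T$ is a union of intervals $I_{k,q}$, so $T$ has measure greater than $1-2\varepsilon$. The set $T$ has empty interior, since otherwise we could insert a standard excursion and lower the cost. Hence every neighbourhood of a point of $T$ contains an endpoint $\tau$ of an excursion of $\bar x$. Along that excursion, as $t\to\tau$, the quantity
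$$|\bar x(t)|=(1+|\xi(t)|^2)^{-1/2}$$
is comparable to $\eta^{-2}$, and so to $|t-\tau|^{2/3}$. Thus every point of $T$ is singular. □

The essential Lagrangian in Example 5.1 is semialgebraic, lower semicontinuous, strictly convex and superlinear. All three parts of Theorem 4.3 apply to it, and in none of them can the dense open set be taken to have full measure. The example uses a drift term and several controls. It does not decide how large the exceptional set can be for single-input systems or in sub-Riemannian geometry.
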